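\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\law}{\mathsf{law}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Towards Dimension-Free Guarantees for \\ Noise-Free Particle Samplers on Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particle-based variational inference replaces the noise of Langevin dynamics by a deterministic repulsion between particles. Its best-known weakness appears in high dimension, where the particles can underestimate even the marginal variances. Localizing the repulsion on a graphical model is a long-standing proposal for a cure, but it has lacked a finite-particle guarantee for the marginals. We give a noise-free sampler with such a guarantee. For every smooth target that obeys a log-Sobolev inequality and is Markov on a graph of bounded degree, it recovers the local marginals to Wasserstein error $\delta$, in mean square over vertices and iterations. Neither the number of particles nor the number of iterations depends on the dimension $d$. On lattices, the former is quasi-polynomial and the latter polynomial in $1/\delta$. Without any graph structure, the same sampler attains a squared Wasserstein error $\widetilde{O}(n^{-2/(3d+4)})$ with $n$ particles, uniformly over all late iterates. The repulsion is computed by Sinkhorn scaling. The analysis follows the density ratio of the joint law of the particles through each discrete update.
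\end{abstract}

\noindent\textbf{Keywords:} particle-based variational inference, noise-free sampling, variance collapse, graphical models, Sinkhorn scaling, non-asymptotic theory

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Sampling from a density $q=e^{-U}$ on $\R^d$, given access to $\nabla U$, is a basic task in probabilistic machine learning. Deterministic particle methods are a widely used alternative to Markov chains for this task. They include Stein variational gradient descent (SVGD) \citep{liu2016stein}, blob methods \citep{carrillo2019blob} and regularized Wasserstein proximal samplers \citep{tan2024noise}. Each of them draws $n$ particles once and then moves them under two smooth forces:
\begin{itemize}
\item[1)] an attraction, computed from $-\nabla U$, that leads the particles to regions of high probability;
\item[2)] a repulsion, computed from a kernel, that spreads them out in place of injected noise.
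\end{itemize}
The repulsion is the source of trouble in high dimension. When $d$ is large compared with $n$, the particles of SVGD severely underestimate the marginal variances, even for a Gaussian target. This is known as \emph{variance collapse} \citep{zhuo2018message,ba2022understanding}. Finite-particle theory has advanced considerably \citep{shi2023finite,banerjee2025improved,he2026finite}, but its bounds do not control the marginals when $n$ is fixed and $d$ grows.

Many high-dimensional targets are Markov random fields, and the quantities of interest are often their low-dimensional marginals. For this setting, \citet{zhuo2018message} and \citet{wang2018stein} proposed to compute the repulsion on each coordinate from its neighborhood in the graph, and reported large empirical gains. The premise of this approach is that the local structure, and not the dimension, should determine how many particles are needed. To our knowledge, this has not been proved for any noise-free sampler, which leaves the following question open.
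\begin{quote}
\emph{Can a noise-free particle sampler recover the marginals of a graphical model with a number of particles that does not grow with the dimension?}
\end{quote}

\paragraph{This paper.}
We answer the question affirmatively, for a sampler whose repulsion comes from a doubly stochastic normalization of local Gaussian kernels. All results concern finitely many particles in discrete time.
\begin{itemize}
\item \emph{Local Fisher information bounds.} For smooth targets with sub-Gaussian tails, the particles approximately reproduce the conditional laws of the target on small blocks of coordinates. The number of particles depends on the size of the blocks and not on $d$. No convexity or isoperimetry is needed (Theorem~\ref{thm:fisher}).
\item \emph{Dimension-free recovery of marginals.} Under a log-Sobolev inequality, and on any graph of bounded degree, the local marginals are recovered with numbers of particles and iterations that are independent of $d$ (Theorem~\ref{thm:graph}). This is our main result.
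\item \emph{Last-iterate convergence without a graph.} For an arbitrary smooth log-Sobolev target, we obtain a polynomial rate in $n$ that holds simultaneously for all late iterates. No condition is placed on the trajectory (Theorem~\ref{thm:last}).
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear form. For $S\subseteq[d]$, we let $x_S$ be the subvector of $x$, $\nabla_S$ the partial gradient, and $\nu_S$ the marginal of a law $\nu$. The density of $\mathcal{N}(0,\sigma I)$ is $\varphi_\sigma$. The Kullback--Leibler divergence is $\KL$, and the quadratic Wasserstein distance is $W_2$. The relation $f\lesssim g$ means $f\le Cg$ for a universal constant $C$, and $\widetilde O(\cdot)$ hides logarithmic factors.

\section{Preliminaries}

This section introduces the repulsive force and the local measure of accuracy used throughout.

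\subsection{Langevin dynamics without noise}

The Langevin diffusion
\begin{equation}
\dd X_\tau=-\nabla U(X_\tau)\,\dd\tau+\sqrt2\,\dd B_\tau
\label{eq:langevin}
\end{equation}
leaves $q$ invariant. Its law $\nu_\tau$ is also transported by the deterministic velocity $-\nabla U-\nabla\log\nu_\tau$. A noise-free sampler imitates this velocity by estimating $-\nabla\log\nu_\tau$ from its own particles.

\paragraph{The repulsion.}
Fix a bandwidth $\varepsilon>0$ and points $y=(y_1,\ldots,y_n)$ in $\R^S$. There are unique numbers $u_i>0$ such that the symmetric matrix
\begin{equation}
P_{ij}\coloneqq u_iu_jK_{ij},\qquad K_{ij}\coloneqq\exp\Big(-\frac{\|y_i-y_j\|^2}{2\varepsilon}\Big),
\end{equation}
has unit row sums \citep{sinkhorn1964}; see also Appendix~\ref{app:energy}. We define
\begin{equation}
v_i(y)\coloneqq\frac2\varepsilon\sum_{j=1}^nP_{ij}(y_i-y_j).
\label{eq:v}
\end{equation}
The population version of this field was identified as an approximation of the negative score by \citet{sander2022sinkformers} and \citet{agarwal2024iterated}.

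\paragraph{The smoothed empirical law.}
The same matrix defines the probability density
\begin{equation}
\mu[y](z)\coloneqq\frac1n\sum_{i,j=1}^nP_{ij}\,\varphi_{\varepsilon/4}\Big(z-\frac{y_i+y_j}{2}\Big).
\label{eq:mu}
\end{equation}
This is the midpoint of the entropic interpolation from the empirical law of $y$ to itself \citep{leonard2014survey}. It lies within $W_2$ distance $\sqrt{|S|\varepsilon/2}$ of that empirical law (Lemma~\ref{lem:smooth}).

\subsection{Blocks and local Fisher information}

\begin{definition}
A \emph{block} is a pair $(A,S)$ with $\emptyset\ne A\subseteq S\subseteq[d]$ such that $\nabla_AU(x)$ depends only on $x_S$. A \emph{phase of width $m$} is a collection of blocks whose sets $S$ are pairwise disjoint and have at most $m$ elements each.
\end{definition}

The pair $([d],[d])$ is always a block. Given a block, we regard $\nabla_AU$ as a function on $\R^S$. For a smooth positive density $\nu$ on $\R^S$, set
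\begin{equation}
\FI_A(\nu)\coloneqq\int\big\|\nabla_A\log\nu+\nabla_AU\big\|^2\,\dd\nu .
\end{equation}
This is the average relative Fisher information between the conditional laws of $x_A$ given $x_{S\setminus A}$ under $\nu$ and under $q$. For $A=S=[d]$ it is the usual relative Fisher information.

\section{Algorithm and main results}

We first state the assumptions and the sampler. We then give a general bound and its two consequences.

\subsection{Assumptions and step sizes}

\paragraph{Target distributions.}
The following condition is in force throughout.

\begin{assumption}\label{as:smooth}
The density $q=e^{-U}$ has $U\in C^4(\R^d)$, and there are $L,M\ge1$ such that
\[
\sup_x\|\nabla^jU(x)\|\le L\quad(j=2,3,4),\qquad \E_{X\sim q}\big[\exp(\|X\|^2/M)\big]\le e^d .
\]
\end{assumption}

Our Wasserstein bounds also use the standard isoperimetric condition from the analysis of Langevin algorithms.

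\begin{assumption}\label{as:lsi}
For some $\alpha\in(0,1]$, the target obeys the log-Sobolev inequality $\KL(\nu\,\|\,q)\le\frac1{2\alpha}\FI_{[d]}(\nu)$ for all $\nu$.
\end{assumption}

Assumption~\ref{as:lsi} implies Talagrand's inequality \citep{otto2000generalization}:
\begin{equation}
W_2^2(\nu,q)\le\tfrac2\alpha\,\KL(\nu\,\|\,q).
\label{eq:T2}
\end{equation}
Hence $\E_\nu\|X\|^2\le2\E_q\|X\|^2+\frac4\alpha\KL(\nu\,\|\,q)$ for all $\nu$. By the Gibbs variational formula, the tail condition in Assumption~\ref{as:smooth} then holds with $M=\max\{4/\alpha,\,2\E_q\|X\|^2/d\}$.

\paragraph{Parameters.}
Given a width $m$, put $\Gamma\coloneqq C_0m^2L^4M$, where $C_0$ is a large universal constant. We require the bandwidth $\varepsilon$, the number of particles $n\ge3$, the step size $h$ and the number of iterations $T$ to satisfy
\begin{equation}
\varepsilon\le\frac1\Gamma,\qquad
n\ge\frac{\log n}{\varepsilon^2}\Big(\frac{16m\log n}{\varepsilon^3}\Big)^{m/2},\qquad
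h\le\frac{\varepsilon^3}{\log^2n},\qquad
1\le\Gamma\varepsilon hT\le2 .
\label{eq:par}
\end{equation}
None of these conditions involves $d$. The second holds whenever $n\ge(5m/\varepsilon)^{6m}$.\footnote{Let $z=5m/\varepsilon$. At $n=z^{6m}$ we have $16m\log n/\varepsilon^3\le96m^2z/\varepsilon^3\le z^4$, so the right-hand side is at most $z^{2m+4}\le n$. Beyond this value, $n/(\log n)^{m/2+1}$ is increasing.}

\subsection{The sampler and its local accuracy}

Fix phases $\mathcal B_0,\mathcal B_1,\ldots$ of width $m$, and draw $x_1^0,\ldots,x_n^0$ independently from $\mathcal N(0,I_d)$. Write $x_S^t=(x^t_{1,S},\ldots,x^t_{n,S})$. At iteration $t$, for every $(A,S)\in\mathcal B_t$ and every particle $i$, set
\begin{equation}
x^{t+1}_{i,A}=x^t_{i,A}+h\Big(\big[v_i(x_S^t)\big]_A-\nabla_AU(x_i^t)\Big),
\label{eq:sampler}
\end{equation}
and leave all other coordinates unchanged. The initialization is the only source of randomness. An iteration uses one gradient per particle and at most $d$ Sinkhorn scalings of size $n\times n$, which we take to be exact.

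Let $\rho^t\coloneqq\frac1n\sum_i\delta_{x_i^t}$ be the empirical law of the particles. Their local Fisher information and their mean squared speed are
\begin{equation}
\mathcal I_t\coloneqq\sum_{(A,S)\in\mathcal B_t}\FI_A\big(\mu[x_S^t]\big),\qquad
\mathcal G_t\coloneqq\frac1{nh^2}\sum_{i=1}^n\|x_i^{t+1}-x_i^t\|^2 .
\end{equation}

\begin{theorem}\label{thm:fisher}
Suppose that Assumption~\ref{as:smooth} and \eqref{eq:par} hold. For a universal constant $C_1$, the sampler \eqref{eq:sampler} satisfies
\begin{equation}
\frac1{Td}\sum_{t=0}^{T-1}\E\big[\mathcal I_t+\mathcal G_t\big]\le C_1m^2L^5M^2\,\varepsilon .
\label{eq:fisher}
\end{equation}
Moreover, $\E\int\|x\|^2\,\dd\rho^t\le24LM^2d$ for every $t\le T$.
\end{theorem}

The proof is in Section~\ref{sec:pf-fisher}. The expectation in \eqref{eq:fisher} stands outside the Fisher information. The bound therefore describes the $n$ particles of a single run at a typical iteration, without pooling runs or iterates.

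\subsection{Graphical models}

\begin{assumption}\label{as:graph}
There is a graph on $[d]$, with all degrees at most $\Delta\ge1$, such that $\partial_a\partial_bU\equiv0$ whenever $a\ne b$ are not adjacent.
\end{assumption}

Let $N_r(a)$ be the set of vertices within graph distance $r$ of $a$. Given a radius $r$, we use one block for each vertex:
\begin{equation}
A_a\coloneqq N_r(a),\qquad S_a\coloneqq N_{r+1}(a),\qquad m\coloneqq\max_a|S_a|\le(\Delta+1)^{r+1}.
\label{eq:blocks}
\end{equation}
Each coordinate lies in at most $m$ of the sets $S_a$. Each $S_a$ thus meets at most $m^2$ of them, itself included. Greedy coloring splits the $d$ blocks into $\chi\le m^2$ phases of width $m$, and the sampler cycles through these phases.

\begin{theorem}\label{thm:graph}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:graph} hold, and fix an integer $s\ge0$. There is a constant $C_\star$, depending only on $(L,M,\alpha,\Delta,s)$, with the following property. Given $\delta\in(0,1/2)$, use the blocks \eqref{eq:blocks} with
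\[
r=\lceil C_\star\log(1/\delta)\rceil,\qquad\varepsilon=(\delta/m)^{C_\star}.
\]
Let $n,h,T$ obey \eqref{eq:par}, with $T$ a multiple of $\chi$. Then
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\bigg[\frac1d\sum_{a=1}^dW_2^2\big(\rho^t_{N_s(a)},\,q_{N_s(a)}\big)\bigg]\le\delta^2 .
\label{eq:graph}
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:pf-graph}. A suitable $T$ exists, since the range allowed by \eqref{eq:par} has length at least $1/h\ge m^2$. The assumptions cover smooth, strongly log-concave fields with any fixed condition number. They also cover fields with weak couplings whose site potentials are non-convex bounded perturbations of strongly convex ones \citep{otto2007new}.

\paragraph{Particle and iteration complexity.}
Take $n=\lceil(5m/\varepsilon)^{6m}\rceil$ and $h=\varepsilon^3/\log^2n$. Then $n=(m/\delta)^{O(m)}$ and $T=(m/\delta)^{O(1)}$, with constants depending only on $(L,M,\alpha,\Delta,s)$. On any graph of bounded degree we have $m\le\delta^{-O(1)}$. So $T$ is polynomial in $1/\delta$, and $n$ is bounded in terms of $\delta$ alone. On a subgraph of the lattice $\mathbb Z^k$ we have $m=O(\log^k(1/\delta))$, and hence
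\[
n=\exp\big(O(\log^{k+1}(1/\delta))\big).
\]

\paragraph{No variance collapse.}
The means of two laws on $\R$ differ by at most their $W_2$ distance, and so do their standard deviations. With $s=0$, the theorem shows that a fixed number of particles reproduces both in mean square over the coordinates, however large $d$ is. With $s=1$, it covers the joint law of each vertex and its neighbors. Some restriction to marginals is unavoidable: approximating $\mathcal N(0,I_d)$ within $W_2$ distance $\sqrt d/2$ takes exponentially many atoms.

\paragraph{Insufficiency of Markov blankets alone.}
One might hope to take $r=0$, so that each coordinate sees only its neighbors. The following example shows that conditional laws on a fixed radius do not determine the marginals.
\begin{itemize}
\item \textbf{Example.} Consider the cycle on $d\ge4r+4$ vertices, and let $R$ be the cyclic shift matrix. Put
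\[
Q=I-\tfrac14(R+R^{-1}),\qquad\Sigma=Q^{-1}\big(I+\tfrac14(R^{2r+2}+R^{-2r-2})\big).
\]
Both matrices are positive definite. Let $q=\mathcal N(0,Q^{-1})$ and $\nu=\mathcal N(0,\Sigma)$. The matrix $Q\Sigma$ agrees with $I$ on pairs of vertices within distance $2r+1$. For each block in \eqref{eq:blocks} this gives $Q_{AS}\Sigma_{SS}=I_{AS}$, that is, $\FI_A(\nu_S)=0$. Yet the Neumann series for $Q^{-1}$ shows that
\[
\Sigma_{aa}-(Q^{-1})_{aa}=\tfrac12(Q^{-1})_{a,a+2r+2}\ge2^{-4r-5}\qquad\text{for every }a.
\]
\end{itemize}
Any guarantee deduced from local conditional laws therefore needs a radius of order $\log(1/\delta)$, which is the order used in Theorem~\ref{thm:graph}.

\subsection{Targets without graph structure}

With the single block $([d],[d])$, the sampler is gradient descent on a fixed energy. This allows us to remove the average over iterations.

\begin{theorem}\label{thm:last}
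Suppose that Assumptions~\ref{as:smooth} and~\ref{as:lsi} hold. Let $\mathcal B_t=\{([d],[d])\}$ for all $t$, and let \eqref{eq:par} hold with $m=d$. Then
\[
\E\Big[\sup_{t\ge T}\KL\big(\rho^t*\varphi_{\varepsilon/2}\,\|\,q\big)\Big]\lesssim\frac{d^3L^5M^2}{\alpha}\,\varepsilon,\qquad
\E\Big[\sup_{t\ge T}W_2^2(\rho^t,q)\Big]\lesssim\frac{d^3L^5M^2}{\alpha^2}\,\varepsilon .
\]
\end{theorem}

The proof is in Section~\ref{sec:pf-last}. For a fixed target and large $n$, the smallest admissible bandwidth makes both bounds $\widetilde O(n^{-2/(3d+4)})$.

\paragraph{Comparisons to previous works.}
The graphical variants of SVGD \citep{zhuo2018message,wang2018stein} come with population-level results on matching conditional laws given Markov blankets. As the example shows, this property does not identify the marginals.

For SVGD itself, \citet{shi2023finite} proved a rate $1/\sqrt{\log\log n}$ in kernel Stein discrepancy. \citet{banerjee2025improved} improved it to $1/\sqrt n$, with constants that grow with $d$. They also obtained Wasserstein rates for time averages in continuous time, with exponents that decay with $d$. \citet{he2026finite} bounded a regularized Fisher information for time-averaged laws of regularized SVGD. Their passage to the true Fisher information and to the Wasserstein distance assumes a source-type condition along the trajectory.

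Theorem~\ref{thm:last} needs neither time averaging nor a condition on the trajectory, and Theorem~\ref{thm:graph} removes the dimension altogether. Both concern the sampler \eqref{eq:sampler}. We make no claim about SVGD or its graphical variants.

\section{Other related works}

\paragraph{Density ratios along deterministic maps.}
\citet{li2023towards} analyzed a deterministic diffusion sampler by propagating a pointwise density ratio through each step. They expanded the Jacobian determinant and expressed its leading term through a conditional covariance. We use this technique in Section~\ref{sec:pf-fisher}, on the space $\R^{nd}$. The choice of the divergence between the joint law of the particles and $q^{\otimes n}$ as a potential is due to \citet{banerjee2025improved}. What is specific to our setting is Lemma~\ref{lem:trace}. It shows that the repulsion \eqref{eq:v} dissipates a true Fisher information, separately in each coordinate.

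\paragraph{Deterministic approximations of diffusion.}
Particle schemes for diffusion go back at least to \citet{degond1990deterministic}; see \citet{carrillo2019blob,craig2023blob} for variational versions. \citet{sander2022sinkformers} observed that doubly stochastic attention has a gradient structure. The corresponding energy is, up to normalization, the Sinkhorn negentropy of \citet{feydy2019interpolating}. \citet{agarwal2024iterated} used entropic self-transport to discretize Wasserstein gradient flows, and gave sufficient conditions for convergence at the population level.

\paragraph{Locality in stochastic dynamics.}
Deducing local equilibrium from an entropy budget proportional to the volume is a classical idea \citep{guo1988nonlinear}. Fisher information and related quantities serve as measures of approximate stationarity in \citet{balasubramanian2022towards} and \citet{liu2024locally}. Bounds on marginals with little or no dependence on $d$ are known for the unadjusted Langevin algorithm \citep{chen2024convergence} and for localized approximations of graphical models \citep{cui2024stein}. These works also use the limited speed at which influence spreads through a sparse graph, as we do in Lemma~\ref{lem:local}.

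\section{Analysis}

This section proves the three theorems. The proofs of the lemmas are in the appendices.

\subsection{Preliminary facts}\label{sec:facts}

Fix $S\subseteq[d]$ with $|S|\le m$ and arbitrary points $y_1,\ldots,y_n\in\R^S$. Let $\rho$ be their empirical law, and abbreviate $\mu=\mu[y]$ and $v_i=v_i(y)$. We assume \eqref{eq:par} throughout.

\paragraph{Properties of the repulsion.}
Define the energy
\begin{equation}
F(y)\coloneqq\min_{w\in\R^n}\Big\{\sum_{i,j}e^{w_i+w_j}K_{ij}-2\sum_iw_i-n\Big\}.
\label{eq:F}
\end{equation}

\begin{lemma}\label{lem:energy}
The function $F$ is smooth and equals $-2\sum_i\log u_i$. It satisfies $\nabla_{y_i}F=-v_i$ and $\|\nabla^2F\|\le8\varepsilon^{-1}\log n$.
\end{lemma}

\paragraph{Properties of the smoothed law.}
Let $(Y,Y')$ equal $(y_i,y_j)$ with probability $P_{ij}/n$, and let $\zeta\sim\mathcal N(0,\frac\varepsilon4I)$ be independent of this pair. Put
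\begin{equation}
D\coloneqq Y-Y',\qquad Z\coloneqq\tfrac12(Y+Y')+\zeta .
\end{equation}
The pair $(Y,Y')$ is exchangeable, $Y\sim\rho$, and $Z\sim\mu$.

\begin{lemma}\label{lem:smooth}
The density $\mu$ is smooth and positive, and $\nabla\log\mu$ is Lipschitz. For each $a\in S$,
\begin{equation}
\int(\partial_a\log\mu)^2\,\dd\mu=\frac{4(\varepsilon-\E[D_a^2])}{\varepsilon^2},\qquad\E[D_a^2]\le\varepsilon,\qquad\E[D_a^4]\le16\varepsilon^2 .
\label{eq:moments}
\end{equation}
In addition, $W_2^2(\rho,\mu)\le|S|\varepsilon/2$.
\end{lemma}

The next lemma links the two objects and is the core of the analysis.

\begin{lemma}\label{lem:trace}
For every $A\subseteq S$,
\[
\frac1n\sum_{i=1}^n\sum_{a\in A}\frac{\partial^2F}{\partial y_{i,a}^2}
\le-\frac12\int\|\nabla_A\log\mu\|^2\,\dd\mu-\frac1{2n}\sum_{i=1}^n\|v_{i,A}\|^2+12m\varepsilon\int\big(1+\|z\|^2\big)\,\dd\rho .
\]
\end{lemma}

\paragraph{Properties of the target.}
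For a block $(A,S)$, define the function $V\coloneqq\|\nabla_AU\|^2-2\sum_{a\in A}\partial_a^2U$ on $\R^S$. Integration by parts gives
\begin{equation}
\FI_A(\mu)=\int\|\nabla_A\log\mu\|^2\,\dd\mu+\int V\,\dd\mu .
\label{eq:ibp}
\end{equation}

\begin{lemma}\label{lem:target}
Under Assumption~\ref{as:smooth},
\begin{equation}
\Big|\int V\,\dd\mu-\int V\,\dd\rho\Big|\lesssim m^2L^2\varepsilon\int\big(1+\|\nabla_AU\|^2\big)\,\dd\rho .
\label{eq:bias}
\end{equation}
Furthermore,
\begin{equation}
\E_q\|X\|^2\le Md,\qquad\|\nabla U(x)\|^2\le2L^2\big(\|x\|^2+Md\big),\qquad\KL\big(\mathcal N(0,I_d)\,\|\,q\big)\le2LMd .
\label{eq:target}
\end{equation}
\end{lemma}

\subsection{Analysis for the local Fisher information (Theorem~\ref{thm:fisher})}\label{sec:pf-fisher}

Let $p_t$ be the joint density of $(x_1^t,\ldots,x_n^t)$ on $\R^{nd}$, whose existence follows from Step~1. We track
\[
\kappa_t\coloneqq\frac1n\KL\big(p_t\,\|\,q^{\otimes n}\big).
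\]

\paragraph{Step 1: the density ratio across one block.}
Fix a block $(A,S)$, and let $\Psi:\R^{nd}\to\R^{nd}$ perform the update \eqref{eq:sampler} for this block alone. Call the variables $x_{i,a}$ with $a\in A$ active. By Lemma~\ref{lem:energy}, $\Psi$ is a gradient step in the active variables on
\begin{equation}
\Phi(x)\coloneqq F(x_S)+\sum_{i=1}^nU(x_i).
\label{eq:Phi}
\end{equation}
The partial gradients are $g_i\coloneqq\nabla_AU(x_i)-v_{i,A}$. Let $H$ be the Hessian of $\Phi$ in the active variables. At every point,
\begin{equation}
\|H\|\le\frac{9L\log n}\varepsilon,\qquad h\|H\|\le9L\varepsilon^2\le\frac12 .
\label{eq:H}
\end{equation}
With the other variables fixed, $\Psi$ is thus the identity plus a contraction. It follows that $\Psi$ is a diffeomorphism of $\R^{nd}$ with Jacobian determinant $\det(I-hH)$.

If $p^+$ is the image of a positive density $p$ under $\Psi$, the change of variables formula yields
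\begin{equation}
\log\frac{p^+}{q^{\otimes n}}\big(\Psi(x)\big)=\log\frac{p}{q^{\otimes n}}(x)+\Lambda(x),\qquad
\Lambda(x)\coloneqq\sum_{i=1}^n\big[U(\Psi(x)_i)-U(x_i)\big]-\log\det(I-hH).
\label{eq:ratio}
\end{equation}

\paragraph{Step 2: bounding the increment pointwise.}
We have $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. The symmetric matrix $H$ has at most $nm$ eigenvalues, so \eqref{eq:par} and \eqref{eq:H} give
\[
-\log\det(I-hH)\le h\Tr(H)+nmh^2\|H\|^2\le h\Tr(H)+81nmL^2h\varepsilon .
\]
Since $hL\le1/2$, we also have
\[
U(\Psi(x)_i)-U(x_i)\le-h\langle g_i,\nabla_AU(x_i)\rangle+\frac h4\|g_i\|^2 .
\]
Now bound the contribution of $F$ to $\Tr(H)$ by Lemma~\ref{lem:trace} with $y=x_S$, and use the identity
\[
-\langle g_i,\nabla_AU(x_i)\rangle-\tfrac12\|v_{i,A}\|^2=-\tfrac12\|g_i\|^2-\tfrac12\|\nabla_AU(x_i)\|^2 .
\]
With $\rho$ and $\mu$ as in Section~\ref{sec:facts}, we obtain
\[
\frac{\Lambda(x)}{nh}\le-\frac1{4n}\sum_i\|g_i\|^2-\frac12\int\|\nabla_A\log\mu\|^2\dd\mu-\frac12\int V\dd\rho+93mL^2\varepsilon\int\big(1+\|z\|^2\big)\dd\rho .
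\]
By \eqref{eq:ibp} and \eqref{eq:bias}, there is a universal constant $C_2$ such that, for every $x\in\R^{nd}$,
\begin{equation}
\frac{\Lambda(x)}{nh}\le-\frac1{4n}\sum_i\|g_i\|^2-\frac12\FI_A\big(\mu[x_S]\big)+\frac{C_2m^2L^2\varepsilon}{n}\sum_i\Big(1+\|x_{i,S}\|^2+\|\nabla_AU(x_i)\|^2\Big).
\label{eq:block}
\end{equation}

\paragraph{Step 3: summing over a phase.}
The update of a block reads and changes only $x_S$, and the right-hand side of \eqref{eq:block} depends only on $x_S$. The sets $S$ in a phase are disjoint. Iteration $t$ is therefore the composition of its block maps, and each bound \eqref{eq:block} may be evaluated at $x^t$. We add \eqref{eq:ratio} over the at most $d$ blocks and take expectations:
\[
\kappa_{t+1}+\frac h4\E[\mathcal I_t+\mathcal G_t]\le\kappa_t+C_2m^2L^2h\varepsilon\,\E\int\big(d+\|x\|^2+\|\nabla U(x)\|^2\big)\,\dd\rho^t .
\]
The Gibbs variational inequality, applied to $\sum_i\|x_i\|^2/M$, and Assumption~\ref{as:smooth} give
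\begin{equation}
\E\int\|x\|^2\,\dd\rho^t\le M(d+\kappa_t).
\label{eq:second}
\end{equation}
By \eqref{eq:target}, the last expectation in the recursion is at most $6L^2M(d+\kappa_t)$. In particular, all these quantities are finite, by induction on $t$. Taking $C_0\ge6C_2$, we reach
\begin{equation}
\kappa_{t+1}+\frac h4\E[\mathcal I_t+\mathcal G_t]\le\kappa_t+\Gamma\varepsilon h\,(d+\kappa_t).
\label{eq:rec}
\end{equation}

\paragraph{Step 4: putting the pieces together.}
We have $\kappa_0\le2LMd$ and $\Gamma\varepsilon hT\le2$. So \eqref{eq:rec} implies
\[
d+\kappa_t\le e^2(d+\kappa_0)\le24LMd\qquad\text{for all }t\le T.
\]
With \eqref{eq:second}, this proves the moment bound. Summing \eqref{eq:rec} over $t<T$ and using $\kappa_T\ge0$ gives
\[
\frac1{Td}\sum_{t<T}\E[\mathcal I_t+\mathcal G_t]\le\frac{4(2LM+48LM)}{hT}\le200LM\,\Gamma\varepsilon ,
\]
which is \eqref{eq:fisher}. \qed

\subsection{Analysis for graphical models (Theorem~\ref{thm:graph})}\label{sec:pf-graph}

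\paragraph{Step 1: from local conditional laws to marginals.}
Imagine running the diffusion \eqref{eq:langevin} from the empirical law for a time $\tau$. The log-Sobolev inequality brings most marginals close to those of $q$. On the other hand, a marginal barely moves if the Fisher information of a large block around it is small. Such a marginal must have been accurate to begin with. The next lemma makes this precise.

\begin{lemma}\label{lem:local}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:graph} hold, and let $r\ge s$ and $\tau\ge1$. Let $\rho$ be a law on $\R^d$ with finite second moment. For each $a$, let $\mu_a$ be a smooth positive density on $\R^{S_a}$ with finite second moment and Lipschitz $\nabla\log\mu_a$. Then
\begin{align*}
\sum_aW_2^2\big(\rho_{N_s(a)},q_{N_s(a)}\big)
&\le24e^{4L\tau}\sum_a\Big\{W_2^2(\rho_{S_a},\mu_a)+\FI_{A_a}(\mu_a)\Big\}\\
&\quad+24(\Delta+1)^{2s}\Big\{2^{-r}e^{(2\Delta+8)L\tau}+\frac L\alpha e^{-2\alpha(\tau-1)}\Big\}\big(d+W_2^2(\rho,q)\big).
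\end{align*}
\end{lemma}

\paragraph{Step 2: controlling all blocks at the same iteration.}
Divide $\{0,\ldots,T-1\}$ into cycles of $\chi$ consecutive iterations, and let $\mathcal C(t)$ be the cycle containing $t$. The block of vertex $a$ is updated at exactly one iteration $t_a\in\mathcal C(t)$. Set $\mu_a^t\coloneqq\mu[x_{S_a}^{t_a}]$. Then
\[
\sum_a\FI_{A_a}(\mu_a^t)=\sum_{l\in\mathcal C(t)}\mathcal I_l .
\]
Couple each particle at iteration $t$ with itself at iteration $t_a$. Each coordinate lies in at most $m$ of the sets $S_a$, so the Cauchy--Schwarz inequality and Lemma~\ref{lem:smooth} give
\[
\sum_aW_2^2(\rho^t_{S_a},\mu_a^t)\le2\sum_aW_2^2\big(\rho^t_{S_a},\rho^{t_a}_{S_a}\big)+m\varepsilon d\le2m\chi h^2\sum_{l\in\mathcal C(t)}\mathcal G_l+m\varepsilon d .
\]
We average over $t$ and use $\chi\le m^2$, $h\le1$ and Theorem~\ref{thm:fisher}:
\begin{equation}
\frac1{Td}\sum_{t<T}\E\sum_a\Big\{W_2^2(\rho^t_{S_a},\mu^t_a)+\FI_{A_a}(\mu^t_a)\Big\}\lesssim m^7L^5M^2\varepsilon .
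\end{equation}
The moment bound of Theorem~\ref{thm:fisher} and \eqref{eq:target} also give $d+\E[W_2^2(\rho^t,q)]\le51LM^2d$.

\paragraph{Step 3: choosing the parameters.}
Apply Lemma~\ref{lem:local} to each realization of $\rho^t$ and $(\mu_a^t)_a$. Up to a universal factor, the left-hand side of \eqref{eq:graph} is at most
\[
e^{4L\tau}m^7L^5M^2\varepsilon+(\Delta+1)^{2s}LM^2\Big\{2^{-r}e^{(2\Delta+8)L\tau}+\frac L\alpha e^{-2\alpha(\tau-1)}\Big\}.
\]
Let $\tau=C'\log(1/\delta)$. Since $\delta<1/2$, we can choose $C'$, depending only on $(L,M,\alpha,\Delta,s)$, so that $\tau\ge1$ and the last term contributes at most $\delta^2/3$. The factors $e^{4L\tau}$ and $e^{(2\Delta+8)L\tau}$ are then fixed powers of $1/\delta$.

Recall that $\varepsilon=(\delta/m)^{C_\star}$ and $2^{-r}\le\delta^{C_\star\log2}$. For large enough $C_\star$, each of the other two terms contributes at most $\delta^2/3$, and both $r\ge s$ and $\varepsilon\le1/\Gamma$ hold. \qed

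\subsection{Analysis for the last iterate (Theorem~\ref{thm:last})}\label{sec:pf-last}

Here $A=S=[d]$. Normalize the energy \eqref{eq:Phi} as
\[
\mathcal E(x)\coloneqq\frac1n\Phi(x)-\log\big(n(2\pi\varepsilon)^{d/2}\big).
\]
Up to a small error, it lies between two divergences.

\begin{lemma}\label{lem:sandwich}
For every $x\in\R^{nd}$ with empirical law $\rho$,
\[
\KL\big(\rho*\varphi_{\varepsilon/2}\,\|\,q\big)-\frac{Ld\varepsilon}4\le\mathcal E(x)\le\KL\big(\mu[x]\,\|\,q\big)+\frac{Ld\varepsilon}4 .
\]
\end{lemma}

The sampler is gradient descent on $\Phi$, and by \eqref{eq:H} the sequence $\mathcal E(x^t)$ is non-increasing. For $l<T\le t$, Lemma~\ref{lem:sandwich} and Assumption~\ref{as:lsi} therefore give
\[
\KL\big(\rho^t*\varphi_{\varepsilon/2}\,\|\,q\big)\le\mathcal E(x^l)+\frac{Ld\varepsilon}4\le\frac{\mathcal I_l}{2\alpha}+\frac{Ld\varepsilon}2 .
\]
Take the supremum over $t$, average over $l$, and apply Theorem~\ref{thm:fisher} with $m=d$. This proves the first bound. The second follows from \eqref{eq:T2} and the triangle inequality:
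\[
W_2^2(\rho^t,q)\le d\varepsilon+\frac4\alpha\KL\big(\rho^t*\varphi_{\varepsilon/2}\,\|\,q\big).
\]
This completes the proof. \qed

\section{Discussion}

We have shown that variance collapse is not inherent to noise-free particle methods. On a smooth log-Sobolev field of bounded degree, a localized and doubly stochastic repulsion recovers the marginals with a number of particles that does not depend on the dimension.

Several limitations remain. Our particle bound is quasi-polynomial in $1/\delta$ on lattices and exponential in a power of $1/\delta$ on general graphs. It establishes independence of $d$, but it is not a practical prescription, and a polynomial bound would be of real interest. Theorem~\ref{thm:graph} averages over vertices and over a prescribed range of iterations. We do not know whether the worst vertex or the last iterate admits a dimension-free guarantee. It would also be useful to account for inexact Sinkhorn scaling, and to decide whether graphical SVGD with enlarged neighborhoods enjoys a similar guarantee.

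\appendix

\section{Proofs of the preliminary facts}

Throughout this section, $D_{ij}\coloneqq y_i-y_j$.

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Let $G(y,w)$ be the objective in \eqref{eq:F}. It is smooth and convex in $w$. The diagonal terms $e^{2w_i}-2w_i$ make it coercive in $w$, with a positive definite Hessian. So it has a unique minimizer $w(y)$, which is smooth by the implicit function theorem. The first-order condition says exactly that the matrix $e^{w_i+w_j}K_{ij}$ has unit row sums. Hence $u_i=e^{w_i(y)}$ and $F=-2\sum_i\log u_i$. Differentiating $G$ in $y_i$ at the minimizer gives
\[
\nabla_{y_i}F=-\frac2\varepsilon\sum_jP_{ij}D_{ij}=-v_i .
\]

The Hessian of $F$ is the Schur complement of the $w$-block in the Hessian of $G$. For any direction $\xi=(\xi_1,\ldots,\xi_n)$, this means
\begin{equation}
\nabla^2F[\xi,\xi]=\min_{\omega\in\R^n}\sum_{i,j}P_{ij}\bigg\{\Big(\omega_i+\omega_j-\frac{\langle D_{ij},\xi_i-\xi_j\rangle}\varepsilon\Big)^2-\frac{\|\xi_i-\xi_j\|^2}\varepsilon\bigg\}.
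\label{eq:hessian}
\end{equation}
Since $u_i^2=P_{ii}\le1$, we have $P_{ij}\le K_{ij}$. Therefore
\begin{equation}
\sum_jP_{ij}\|D_{ij}\|^2=2\varepsilon\sum_jP_{ij}\log\frac1{K_{ij}}\le2\varepsilon\sum_jP_{ij}\log\frac1{P_{ij}}\le2\varepsilon\log n .
\label{eq:row}
\end{equation}
Now use $\|\xi_i-\xi_j\|^2\le2\|\xi_i\|^2+2\|\xi_j\|^2$. Dropping the first square in \eqref{eq:hessian} gives $\nabla^2F[\xi,\xi]\ge-4\|\xi\|^2/\varepsilon$. Taking $\omega=0$ and applying \eqref{eq:row} gives $\nabla^2F[\xi,\xi]\le8\varepsilon^{-1}\|\xi\|^2\log n$. The norm bound follows, since $\log n\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Define
\begin{equation}
c_i\coloneqq\frac{(2\pi\varepsilon)^{|S|/4}}{\sqrt n}\,u_i,\qquad\psi(z)\coloneqq\sum_ic_i\,\varphi_{\varepsilon/2}(z-y_i),
\label{eq:psi}
\end{equation}
so that $c_ic_j\varphi_\varepsilon(D_{ij})=P_{ij}/n$. The Gaussian identity
\[
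\varphi_{\varepsilon/2}(z-y_i)\,\varphi_{\varepsilon/2}(z-y_j)=\varphi_\varepsilon(D_{ij})\,\varphi_{\varepsilon/4}\Big(z-\frac{y_i+y_j}2\Big)
\]
shows that $\mu=\psi^2$. The matrix $\nabla^2\log\psi(z)+\frac2\varepsilon I$ is $4/\varepsilon^2$ times the covariance of a law on $\{y_1,\ldots,y_n\}$. It is bounded in $z$, so $\nabla\log\mu$ is Lipschitz.

Integration by parts yields
\[
\int(\partial_a\log\mu)^2\dd\mu=4\int(\partial_a\psi)^2=-4\sum_{i,j}c_ic_j\,\partial_a^2\varphi_\varepsilon(D_{ij})=4\,\E\Big[\frac1\varepsilon-\frac{D_a^2}{\varepsilon^2}\Big].
\]
This is the identity in \eqref{eq:moments}. Its left-hand side is non-negative, so $\E[D_a^2]\le\varepsilon$.

Let $e_a$ be the $a$-th basis vector. Completing the square and applying the Cauchy--Schwarz inequality gives, for $\lambda\in\R$,
\[
\E\big[e^{\lambda D_a}\big]=e^{\varepsilon\lambda^2/2}\sum_{i,j}c_ic_j\varphi_\varepsilon(D_{ij}-\varepsilon\lambda e_a)=e^{\varepsilon\lambda^2/2}\int\psi(z+\varepsilon\lambda e_a)\psi(z)\,\dd z\le e^{\varepsilon\lambda^2/2}.
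\]
Taking $\lambda=\pm\varepsilon^{-1/2}$ and using $\cosh z\ge1+z^4/24$, we get $\E[D_a^4]\le24(\sqrt e-1)\varepsilon^2\le16\varepsilon^2$. Finally,
\[
W_2^2(\rho,\mu)\le\E\|Y-Z\|^2=\tfrac14\E\|D\|^2+\E\|\zeta\|^2\le|S|\varepsilon/2 ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}

\paragraph{Step 1: the diagonal of the Hessian.}
Let $b_i\coloneqq\sum_jP_{ij}D_{ij}=\varepsilon v_i/2$, and fix $i$ and $a$. In \eqref{eq:hessian}, take $\xi_i=e_a$ and $\omega_i=b_{i,a}/\varepsilon$, with all other components equal to zero. This gives
\begin{align*}
\frac{\partial^2F}{\partial y_{i,a}^2}
&\le\frac2{\varepsilon^2}\sum_{j\ne i}P_{ij}\big\{(b_{i,a}-D_{ij,a})^2-\varepsilon\big\}+\frac{4P_{ii}b_{i,a}^2}{\varepsilon^2}\\
&=\frac2{\varepsilon^2}\Big\{\sum_jP_{ij}D_{ij,a}^2-\varepsilon\Big\}-\frac{v_{i,a}^2}2+\frac{2P_{ii}(b_{i,a}^2+\varepsilon)}{\varepsilon^2}.
\end{align*}
By \eqref{eq:row} and Jensen's inequality, $\|b_i\|^2\le2\varepsilon\log n$. Sum over $a\in A$, average over $i$, and apply \eqref{eq:moments}:
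\begin{equation}
\frac1n\sum_i\sum_{a\in A}\frac{\partial^2F}{\partial y_{i,a}^2}\le-\frac12\int\|\nabla_A\log\mu\|^2\dd\mu-\frac1{2n}\sum_i\|v_{i,A}\|^2+\frac{6m\log n}\varepsilon\cdot\frac{\Tr(P)}n .
\label{eq:trace1}
\end{equation}

\paragraph{Step 2: the self-interaction $\Tr(P)$.}
Partition $\R^S$ into cubes of side $\sqrt{\varepsilon/m}$. Two points in the same cube satisfy $K_{ij}\ge e^{-1/2}$. Let $J$ be the set of indices of the points in one occupied cube, and let $i$ maximize $u_i$ over $J$. Then
\[
1\ge\sum_{j\in J}u_iu_jK_{ij}\ge e^{-1/2}\sum_{j\in J}u_j^2=e^{-1/2}\sum_{j\in J}P_{jj}.
\]
Each cube therefore contributes at most $2$ to $\Tr(P)$.

Set $R_0\coloneqq\sqrt{\log n}/\varepsilon$. At most $(4R_0\sqrt{m/\varepsilon})^m$ cubes meet the ball of radius $R_0$ about the origin. At most $\sum_i\|y_i\|^2/R_0^2$ points lie outside this ball, and each contributes at most $1$. By \eqref{eq:par},
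\[
\frac{\Tr(P)}n\le\frac2n\Big(\frac{16m\log n}{\varepsilon^3}\Big)^{m/2}+\frac{\varepsilon^2}{\log n}\int\|z\|^2\dd\rho\le\frac{2\varepsilon^2}{\log n}\int\big(1+\|z\|^2\big)\dd\rho .
\]
Substituting this into \eqref{eq:trace1} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:target}}

\paragraph{Proof of \eqref{eq:bias}.}
Assumption~\ref{as:smooth} gives
\[
\|\nabla^2V(z)\|\le2L^2+2L\|\nabla_AU(z)\|+2mL .
\]
Expand $V(Y)$ and $V(Z)$ about the midpoint $\overline Y\coloneqq(Y+Y')/2$. The term $\langle\nabla V(\overline Y),D\rangle$ has mean zero by exchangeability, and $\langle\nabla V(\overline Y),\zeta\rangle$ has mean zero by independence.

Let $\Xi\coloneqq\|D\|+\|\zeta\|$. The segments from $\overline Y$ to $Y$ and to $Z$ have length at most $\Xi$ and stay within distance $\Xi$ of $Y$. On them, $\|\nabla_AU\|\le\|\nabla_AU(Y)\|+L\Xi$. Hence
\[
\big|\E V(Z)-\E V(Y)\big|\lesssim\E\Big[\big(mL^2+L\|\nabla_AU(Y)\|+L^2\Xi\big)\,\Xi^2\Big].
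\]
By \eqref{eq:moments}, $\E[\Xi^4]\lesssim m^2\varepsilon^2$. The Cauchy--Schwarz inequality and $\varepsilon\le1$ now yield \eqref{eq:bias}.

\paragraph{Proof of \eqref{eq:target}.}
Let $X\sim q$. Jensen's inequality gives $\E\|X\|^2\le Md$. Integration by parts gives $\E\nabla U(X)=0$ and $\E\langle\nabla U(X),X\rangle=d$. It follows that
\[
\|\nabla U(x)\|\le L\,\E\|x-X\|\le L\big(\|x\|+\sqrt{Md}\big),
\]
which proves the second claim. For an independent $X'\sim\mathcal N(0,I_d)$, smoothness gives
\[
\E U(X')\le\E U(X)-d+\tfrac L2(d+Md).
\]
Also, $\KL(q\,\|\,\mathcal N(0,I_d))\ge0$ implies $\E U(X)\le\frac d2\log(2\pi)+\frac{Md}2$. Therefore
\[
\KL\big(\mathcal N(0,I_d)\,\|\,q\big)=\E U(X')-\tfrac d2\log(2\pi e)\le2LMd ,
\]
as claimed. \qed

\section{Proofs of the auxiliary lemmas for Theorems~\ref{thm:graph} and~\ref{thm:last}}

\subsection{Proof of Lemma~\ref{lem:local}}

Write $J_a\coloneqq N_s(a)$ and $\Theta\coloneqq d+W_2^2(\rho,q)$. Let $\|\cdot\|_{L^2}$ denote the root mean square norm of a random vector. Let $(X_\sigma)_{\sigma\le\tau}$ solve \eqref{eq:langevin} with $X_0\sim\rho$.

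For each $a$, define a second process $X^a$ with the same starting point and the same Brownian motion. Its coordinates outside $A_a$ are frozen, and
\[
\dd X^a_{\sigma,A_a}=-\nabla_{A_a}U(X^a_\sigma)\,\dd\sigma+\sqrt2\,\dd B_{\sigma,A_a}.
\]
We compare, in turn, the $J_a$-marginals of $\rho$, $\law(X^a_\tau)$, $\law(X_\tau)$ and $q$.

\paragraph{Step 1: the frozen diffusion is nearly stationary.}
Fix $a$, and drop it from $A_a$, $S_a$ and $\mu_a$. Let $Z_0\sim\mu$ be optimally coupled with $X_{0,S}$, with $(X_0,Z_0)$ independent of $B$. Freeze the coordinates of $Z$ in $S\setminus A$, and let
\[
\dd Z_{\sigma,A}=\nabla_A\log\mu(Z_\sigma)\,\dd\sigma+\sqrt2\,\dd B_{\sigma,A}.
\]
Given the frozen coordinates, this is a Langevin diffusion with Lipschitz drift, started from its invariant law. So $Z_\sigma\sim\mu$ for all $\sigma$. The noise cancels in the difference of the two processes, and hence
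\[
\|X^a_{\sigma,S}-Z_\sigma\|_{L^2}\le W_2(\rho_S,\mu)+\sigma\sqrt{\FI_A(\mu)}+L\int_0^\sigma\|X^a_{\sigma',S}-Z_{\sigma'}\|_{L^2}\,\dd\sigma' .
\]
By Gr\"onwall's inequality,
\[
W_2\big(\law(X^a_{\tau,S}),\mu\big)\le e^{L\tau}\Big(W_2(\rho_S,\mu)+\tau\sqrt{\FI_A(\mu)}\Big).
\]
The triangle inequality, $\tau\le e^{L\tau}$ and $J_a\subseteq S_a$ then give
\begin{equation}
W_2^2\big(\rho_{J_a},\law(X^a_{\tau,J_a})\big)\le8e^{4L\tau}\Big\{W_2^2(\rho_{S_a},\mu_a)+\FI_{A_a}(\mu_a)\Big\}.
\label{eq:loc1}
\end{equation}

\paragraph{Step 2: freezing is barely felt at the center.}
Fix $a$, and define
\[
f_j(\sigma)\coloneqq\big\|(X_\sigma-X^a_\sigma)_{N_j(a)}\big\|_{L^2},\qquad\beta_a\coloneqq\sup_{\sigma\le\tau}\big\|(X_\sigma-X_0)_{S_a}\big\|_{L^2}.
\]
The function $\nabla_{N_j(a)}U$ is $L$-Lipschitz and depends only on the coordinates in $N_{j+1}(a)$. Therefore
\[
f_j(\sigma)\le L\int_0^\sigma f_{j+1}(\sigma')\,\dd\sigma'\quad(j\le r),\qquad f_{r+1}(\sigma)\le f_r(\sigma)+\beta_a .
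\]
Gr\"onwall's inequality gives $f_{r+1}\le e^{L\tau}\beta_a$ on $[0,\tau]$. Iterating the first inequality $k\coloneqq r+1-s$ times, we get
\begin{equation}
f_s(\tau)\le\frac{(L\tau)^k}{k!}\,e^{L\tau}\beta_a\le(\Delta+1)^{-k}e^{(\Delta+2)L\tau}\beta_a .
\label{eq:speed}
\end{equation}

It remains to sum the $\beta_a^2$. Coupling $X$ synchronously with a stationary solution of \eqref{eq:langevin} gives $W_2(\law(X_\sigma),q)\le e^{L\sigma}W_2(\rho,q)$. Also, $\E_q\|\nabla U\|^2=\E_q\Tr(\nabla^2U)\le Ld$. Thus $\E\|\nabla U(X_\sigma)\|^2\le2L^2e^{2L\tau}\Theta$ for $\sigma\le\tau$. Each coordinate lies in at most $m$ of the sets $S_a$, so
\[
\sum_a\beta_a^2\le\sum_a\Big\{2\tau\int_0^\tau\E\|\nabla_{S_a}U(X_\sigma)\|^2\dd\sigma+4m\tau\Big\}\le8m(L\tau)^2e^{2L\tau}\Theta\le8me^{4L\tau}\Theta .
\]
Combine this with \eqref{eq:speed}, $m\le(\Delta+1)^{r+1}$ and $\Delta\ge1$:
\begin{equation}
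\sum_aW_2^2\big(\law(X^a_{\tau,J_a}),\law(X_{\tau,J_a})\big)\le8(\Delta+1)^{2s}\,2^{-r}e^{(2\Delta+8)L\tau}\,\Theta .
\label{eq:loc2}
\end{equation}

\paragraph{Step 3: the full diffusion mixes.}
We use two standard facts. First, $\nabla^2U\succeq-LI$ implies the entropy--cost inequality \citep{bobkov2001hyper,wang2010harnack}
\[
\KL\big(\law(X_\sigma)\,\|\,q\big)\le\frac{L}{2(1-e^{-2L\sigma})}\,W_2^2(\rho,q)\qquad(\sigma>0).
\]
At $\sigma=1$, the right-hand side is at most $L\Theta$. Second, under Assumption~\ref{as:lsi} this divergence contracts by a factor $e^{-2\alpha\sigma}$ over any interval of length $\sigma$ \citep[Theorem~5.2.1]{bakry2014analysis}. Together with \eqref{eq:T2}, these give
\[
W_2^2\big(\law(X_\tau),q\big)\le\frac{2L}\alpha e^{-2\alpha(\tau-1)}\Theta .
\]
Restrict an optimal coupling to each $J_a$. Every coordinate lies in at most $(\Delta+1)^s$ of these sets, so
\begin{equation}
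\sum_aW_2^2\big(\law(X_{\tau,J_a}),q_{J_a}\big)\le(\Delta+1)^s\,\frac{2L}\alpha e^{-2\alpha(\tau-1)}\,\Theta .
\label{eq:loc3}
\end{equation}
By the triangle inequality, $\sum_aW_2^2(\rho_{J_a},q_{J_a})$ is at most three times the total of \eqref{eq:loc1} (summed over $a$), \eqref{eq:loc2} and \eqref{eq:loc3}. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sandwich}}

Use the notation of Section~\ref{sec:facts} and \eqref{eq:psi} with $y=x$. By Lemma~\ref{lem:energy},
\[
\mathcal E(x)=\mathcal H+\E U(Y),\qquad\mathcal H\coloneqq-\frac2n\sum_i\log(nc_i).
\]

\paragraph{The upper bound.}
For each $i$, the function $z\mapsto nc_i\varphi_{\varepsilon/2}(z-y_i)\psi(z)$ is a probability density, because its integral is $\sum_jP_{ij}=1$. These densities average to $\mu$. Each has non-negative divergence from $\varphi_{\varepsilon/2}(\cdot-y_i)$. Averaging the divergences over $i$ gives
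\[
\frac1n\sum_i\log(nc_i)+\int\log\psi\,\dd\mu\ge0,\qquad\text{that is,}\qquad\mathcal H\le\int\mu\log\mu .
\]
Expanding $U$ about $(Y+Y')/2$, as in the proof of \eqref{eq:bias}, gives
\[
\E U(Y)-\E U(Z)\le\frac L2\Big(\frac14\E\|D\|^2+\E\|\zeta\|^2\Big)\le\frac{Ld\varepsilon}4 .
\]
Adding the two inequalities proves the upper bound.

\paragraph{The lower bound.}
Let $\nu\coloneqq\rho*\varphi_{\varepsilon/2}$. Draw $i$ uniformly from $[n]$, and then draw $z\sim\mathcal N(y_i,\frac\varepsilon2I)$. Given $z$, the index $i$ has probabilities $\varphi_{\varepsilon/2}(z-y_i)/(n\nu(z))$. Their divergence from the probabilities $c_i\varphi_{\varepsilon/2}(z-y_i)/\psi(z)$ is non-negative. Averaging over $z$ gives
\[
\mathcal H\ge2\int\nu\log\frac\nu\psi=\int\nu\log\nu+\KL(\nu\,\|\,\mu)\ge\int\nu\log\nu .
\]
Smoothness gives $\int U\,\dd\nu\le\E U(Y)+Ld\varepsilon/4$, and the lower bound follows. \qed

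\end{document}
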